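# Multilevel problems over polyhedra with unique responses for every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** Extreme point theorems for quasiconcave bilevel problems assume that the follower's optimal solution is unique. We show that this assumption removes most of the complexity of the lower levels when it holds for every right-hand side of a system of linear equations in bounded variables, the objective functions being continuous and quasiconcave. A linear follower then decides as if he controlled all later players, so the response of any number of linear followers is found by one linear program per level. A single separable concave follower is equivalent to a linear one. If the matrix has $N$ columns, none of them zero, global optimality of a nondegenerate extreme point for a single quasiconcave follower is decided with $N^2$ comparisons. Under these hypotheses the leader's decision problem is NP-complete, both for any number of linear followers and for a fixed number of quasiconcave followers with efficiently comparable values. If uniqueness holds only for the right-hand sides available to the leader, the linear $k$-level problem remains $\Sigma^p_{k-1}$-hard.

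**Keywords** Bilevel programming · Multilevel programming · Quasiconcave · Unique response · Zonotopal tiling · Complexity

**Mathematics Subject Classification** 90C26 · 90C31 · 90C60

## 1 Introduction

In a multilevel problem $k$ players decide one after another, and each minimizes his objective function while anticipating the responses of those who come later. The first player is the leader, the others are followers, and $k=2$ is the bilevel case. We study the model in which the leader fixes a resource vector $x\in\mathbb R^m$ and the followers use it up. Their variables form a vector $y\in\mathbb R^N$. Follower $j$ controls the coordinates in $I_j$, where $I_2,\dots,I_k$ partition $\{1,\dots,N\}$. The problem is

$$\min_{x,y}\ f_1(x,y)\quad\text{s.t.}\quad (x,y)\in R, \tag{1a}$$

where the followers $j=2,\dots,k$, in this order, minimize $f_j(x,y)$ subject to

$$Ay=x,\qquad y\in Q=[0,1]^N. \tag{1b}$$

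The polyhedron $R$ may contain coupling constraints. We write $S$ for the set (1b) and $T=R\cap S$. A system $Ay+Bx=b$ with finite bounds on $y$ reduces to (1b) if $B$ has full row rank and $T$ is bounded. To see this, take $b-Bx$ as part of a new coordinate system for the leader, and copy each remaining coordinate into a bounded follower variable through an additional equation.

For $k=2$, Calvete, Galé, Dempe and Lohse [6], extending [5], proved that a feasible problem over polyhedra has an optimal extreme point of $T$ if both objective functions are quasiconcave and the response is unique for every $x$ in the projection of $S$. The facial structure of linear multilevel problems was studied by Benson [2]. Such theorems reduce the search to finitely many points, but leave open how to recognize the feasible ones. On the face of it, each test is a global concave minimization or another multilevel problem.

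Without uniqueness this difficulty is real. Linear bilevel programming is in NP [3], but Jeroslow [11] proved that the linear $k$-level problem is $\Sigma^p_{k-1}$-hard, and Sugishita and Carvalho [16] recently proved completeness. Recent tractability results restrict the dimensions of the lower level; see [4].

Our purpose is to determine what the uniqueness hypothesis of [6] does to this complexity. We impose it on every follower in (1), keep continuity and quasiconcavity, and restrict no dimension. We prove the following.

1. A linear follower takes the same decision as in the linear program that ignores the objectives of all later players (Theorem 1).
2. A single follower with a separable concave objective in $y$ responds exactly as a certain linear follower does (Theorem 2).
3. If $A$ has no zero column and $k$ is fixed, the response of arbitrary quasiconcave followers has a certificate that is checked with polynomially many comparisons of objective values (Theorem 3).

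Thus Jeroslow's hierarchy collapses to NP on these instances. The hypothesis is restrictive, and the first two results show how restrictive it is. Whenever anticipation changes the decision of a linear follower, some right-hand side produces a tie.

The geometric tool is the theory of fine zonotopal tilings. Lemmas 2 and 3, and the existence of one tile per basis, are known in that language [9,13,18]; see also [1] for tilings induced by linear functions. We include direct proofs. What is new is their consequences for nonconvex and multilevel optimization.

Section 2 describes the inducible region. Section 3 treats linear and separable followers, and Sect. 4 general quasiconcave ones. Section 5 obtains weaker conclusions for other polyhedra. Section 6 shows that uniqueness for the leader's own right-hand sides is not enough, and Sect. 7 concludes.

## 2 Geometry of the inducible region

Since $x=Ay$, we regard the objective functions as functions of $y$. A *fibre* of a matrix $M$ is a nonempty set $\{y\in Q: My=r\}$. For $2\le j\le k+1$, let $M_j$ be $A$ with the unit rows $e_i^\top$, $i\in I_2\cup\dots\cup I_{j-1}$, appended. The fibres of $M_j$ are the situations that follower $j$ can face. Note that $M_2=A$ and that $M_{k+1}$ is injective. Put $\Gamma_{k+1}=Q$ and

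$$\Gamma_j=\{y\in\Gamma_{j+1}: f_j(y)\le f_j(y')\ \text{ for all } y'\in\Gamma_{j+1}\text{ with }M_jy'=M_jy\}.$$

The inducible region is $\mathrm{IR}=R\cap\{(Ay,y):y\in\Gamma_2\}$. We use the hypotheses of [6], stated for $k$ levels.

**(A1)** For $2\le j\le k$, every fibre of $M_j$ contains exactly one point of $\Gamma_j$.

**(A2)** All $f_j$ are continuous, $f_1$ is quasiconcave on $T$, and for $j\ge2$ the function $f_j$ is quasiconcave on every fibre of $M_j$.

The *response* to $x$ is the point $y\in\Gamma_2$ with $Ay=x$.

If a compact set $\Gamma\subseteq Q$ meets every fibre of $M$ exactly once, then $M:\Gamma\to MQ$ is a homeomorphism. The map $\rho$ that sends $y\in Q$ to the point of $\Gamma$ in its fibre is therefore continuous. We call $\Gamma$ a *section* for $M$ if, in addition, it is a union of faces of $Q$.

**Lemma 1** *Assume (A1) and (A2). Then $\Gamma_j$ is a section for $M_j$. This holds for any polytope $Q$.*

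*Proof* The assertion is clear for $j=k+1$. Assume it for $j+1$, and let $\rho_{j+1}$ be the corresponding map.

Let $y^n\in\Gamma_j$ converge to $y$, so that $y\in\Gamma_{j+1}$. Take $y'\in\Gamma_{j+1}$ with $M_jy'=M_jy$. By Hoffman's bound [10], the distance from $y'$ to the fibre of $y^n$ is at most a constant times $\|M_jy'-M_jy^n\|$. Hence there are points $w^n\to y'$ in these fibres. From $f_j(y^n)\le f_j(\rho_{j+1}(w^n))$ we obtain $f_j(y)\le f_j(y')$. Thus $\Gamma_j$ is compact and $\rho_j$ is continuous.

Let $y\in\Gamma_j$, and let $G\subseteq\Gamma_{j+1}$ be the smallest face containing $y$. Then $M_j$ is injective on $G$. Otherwise $y\pm z\in G$ for some nonzero $z\in\ker M_j$, and (A1) gives $f_j(y\pm z)>f_j(y)$, contrary to quasiconcavity.

If $y'\in G$ is close to $y$, then so is $\rho_j(y')$. The smallest face containing $\rho_j(y')$ then contains $G$. Since $M_j$ is injective on that face, $\rho_j(y')=y'$. So $\Gamma_j\cap\operatorname{ri}G$ is open and closed in $\operatorname{ri}G$, and $G\subseteq\Gamma_j$. □

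It follows that IR is a union of faces of $T$. If it is nonempty, an extreme point of $T$ is optimal, as in [6].

Let (D) be the problem of deciding whether IR contains a point with $f_1\le\theta$. In complexity statements the data are rational, and we assume that $f_1(y)\le\theta$ and $f_j(y)<f_j(y')$ can be decided in polynomial time at rational points. Hypotheses (A1) and (A2) are promises: algorithms need only be correct when they hold. Extreme points of $T$ have polynomial size, so (D) is in NP as soon as membership in $\Gamma_2$ has polynomial certificates.

We now use the fact that $Q$ is a cube. For an index set $C$, write $\Gamma^C=\{y_C:y\in\Gamma\}$, and let $M^C$ be the corresponding column submatrix.

**Lemma 2** *If $\Gamma$ is a section for $M$, then $\Gamma^C$ is a section for $M^C$ in $[0,1]^C$.*

*Proof* It suffices to delete one coordinate. Write $y=(v,t)$, $Q=Q'\times[0,1]$ and $M=(M',a)$. The projection of $\Gamma$ is a union of faces. We must show that, for each $r\in M'Q'$, it contains exactly one $v$ with $M'v=r$. This is immediate if $a=0$.

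For $a\neq0$, let $[\alpha,\beta]=\{s:r+sa\in M'Q'\}$, an interval containing $0$. Then $r+sa\in MQ$ exactly when $s\in[\alpha,\beta+1]$. Let $(v(s),t(s))$ be the point of $\Gamma$ with this image. It is continuous in $s$, and

$$M'v(s)=r+(s-t(s))a .$$

In particular $t(\alpha)=0$ and $t(\beta+1)=1$. The vectors we seek are the $v(s)$ with $s-t(s)=0$.

If $0<t(s)<1$, then $\{v(s)\}\times[0,1]\subseteq\Gamma$, because $\Gamma$ is a union of faces. Near such an $s$, therefore, $v$ is constant and $t$ has slope one. Hence $t$ never decreases. It is $0$ up to some $\gamma$, rises to $1$ on $[\gamma,\gamma+1]$, and then stays at $1$. So $s-t(s)$ runs from $\alpha$ to $\beta$ and is strictly increasing except on $[\gamma,\gamma+1]$, where both it and $v$ are constant. The assertion follows. □

A *circuit* of $M$ is a nonzero $z\in\ker M$ with minimal support. It is *feasible* at $y$ if $y+\varepsilon z\in Q$ for small $\varepsilon>0$. Every nonzero $w\in\ker M$ is a sum of circuits whose nonzero entries have the signs of the corresponding entries of $w$ [14]. If $y,y'$ lie in one fibre, each circuit $z$ in such a decomposition of $y'-y$ is feasible at $y$, and $-z$ is feasible at $y'$.

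Given a section $\Gamma$, call a circuit *positive* if it is feasible at some point of $\Gamma$.

**Lemma 3** *Let $\Gamma$ be a section for $M$.*

*(i) For every circuit $z$, exactly one of $z$ and $-z$ is positive.*

*(ii) If $z$ is positive with support $C$, then $\Gamma^C$ consists of the points of $[0,1]^C$ at which $-z_C$ is not feasible.*

*(iii) A point $y\in Q$ belongs to $\Gamma$ if and only if every circuit feasible at $y$ is positive.*

*Proof* Let $z$ have support $C$. The fibres of $M^C$ are the chords of $[0,1]^C$ parallel to $z_C$. A chord that is not a single point has its relative interior in $(0,1)^C$. The section $\Gamma^C$ avoids $(0,1)^C$, since $M^C$ is not injective on the cube. It therefore selects an endpoint of each chord.

The nondegenerate chords are parametrized by the convex set $M^C(0,1)^C$. Their two endpoints and the selected point vary continuously. So either the first endpoint is always selected or the last one is. Feasibility of $\pm z$ at $y$ depends only on $y_C$, which gives (i) and (ii).

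Necessity in (iii) is the definition. If $y\notin\Gamma$, take a circuit $z$ in the decomposition of $\rho(y)-y$. It is feasible at $y$, and $-z$ is positive. By (i), $z$ is not positive. □

*Remark 1* Every section for $A$ is the set $\Gamma_2$ of a bilevel problem satisfying (A1) and (A2). Take one representative $z$ of each ray of circuits that are not positive, and put

$$f_2(y)=\sum_z\ \min\big(\{y_i:z_i<0\}\cup\{1-y_i:z_i>0\}\big).$$

This function is concave and nonnegative, and its zero set in $Q$ is $\Gamma$ by Lemma 3. Sections correspond to the fine tilings of the zonotope $AQ$. Linear objective functions produce only the regular tilings, and irregular ones exist [18, Lecture 7].

## 3 Linear and separable lower level problems

Follower $j$ minimizes over the intersection of a fibre with $\Gamma_{j+1}$, which is in general a nonconvex set. A linear follower can ignore this restriction when he chooses his own variables.

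**Theorem 1** *Consider problem (1) under (A1) and (A2), and suppose that $f_j(y)=c^\top y$ for some $j\ge2$. Let $y\in\Gamma_j$, and let $\bar y$ be any optimal solution of*

$$\min\{c^\top y' : y'\in Q,\ M_jy'=M_jy\}. \tag{2}$$

*Then $\bar y_i=y_i$ for all $i\in I_j$.*

*Proof* Suppose that $\bar y_a\ne y_a$ for some $a\in I_j$. The decomposition of $\bar y-y$ contains a circuit $z$ of $M_j$ with $z_a\neq0$. It is feasible at $y$, hence positive for $\Gamma_j$. Since $-z$ is feasible at $\bar y$, we have $c^\top z\le0$.

Let $C$ be the support of $z$. By Lemma 3(ii) there is $w\in\Gamma_j$ with

$$w_i=\tfrac12\quad(i\in C\setminus\{a\}),\qquad w_a=\begin{cases}0&\text{if }z_a>0,\\ 1&\text{if }z_a<0.\end{cases}$$

For small $\varepsilon>0$ we have $w+\varepsilon z\in Q$. On the coordinates of the later followers, $w$ and $w+\varepsilon z$ have the same active bounds. The circuits of $M_{j+1}$ are supported on those coordinates, so the same circuits of $M_{j+1}$ are feasible at both points. As $w\in\Gamma_{j+1}$, Lemma 3(iii) gives $w+\varepsilon z\in\Gamma_{j+1}$.

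Thus $w+\varepsilon z$ is feasible in the problem of follower $j$ whose unique solution is $w$. Therefore $c^\top z>0$, a contradiction. □

**Corollary 1** *Consider problem (1) under (A1) and (A2), with all followers linear. The response to $x$ is computed in polynomial time by $k-1$ linear programs. Problem (D) is NP-complete, even if $k$ is part of the input.*

*Proof* Solve (2) for $j=2,\dots,k$, each time fixing the coordinates in $I_j$. By Theorem 1 the fixed values are those of the response. By Lemma 1 the response is an extreme point of a fibre of $A$, so these values have polynomial size. Hence membership in $\Gamma_2$ is decidable in polynomial time, and (D) is in NP.

For hardness, take one follower who minimizes $\sum_i y_i'$ subject to $y_i+y_i'=x_i$. His response is $y_i=\min\{x_i,1\}$, so (A1) holds. The coupling constraints $y_i=y_i'$ then hold exactly when each $x_i\in\{0,2\}$. Further constraints in $R$ can express any 0–1 linear system. □

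*Example 1* Let $k=3$ and $y_1+y_2+y_3=x$. Follower 2 controls $y_1$. Follower 3 controls $y_2,y_3$ and minimizes $y_3$, so he fills $y_2$ first.

For $f_2=2y_2+y_3$, (A1) holds and $y_1=\min\{x,1\}$, as (2) predicts. Problem (2) fills $y_3$ before $y_2$, so Theorem 1 does not extend to the variables of later players.

For $f_2=y_2-y_3$ and $x=1/2$, follower 2 chooses $y_1=1/2$, whereas (2) gives $y_1=0$. By Theorem 1 there must be a tie somewhere. Indeed, for $x=3/2$ both $y_1=0$ and $y_1=1$ are optimal.

For a single separable concave follower, (A1) can be characterized completely.

**Theorem 2** *In problem (1) let $k=2$ and $f_2(y)=\sum_i\varphi_i(y_i)$, with each $\varphi_i$ concave and continuous on $[0,1]$. Put $c_i=\varphi_i(1)-\varphi_i(0)$. The following are equivalent.*

*(a) Hypothesis (A1) holds.*

*(b) Adjacent extreme points of a fibre of $A$ never have the same value of $f_2$.*

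*(c) For all such adjacent points $y,y'$, the numbers $f_2(y')-f_2(y)$ and $c^\top(y'-y)$ are nonzero and have the same sign.*

*In this case the inducible region is unchanged when $f_2$ is replaced by $c^\top y$.*

*Proof* An edge of a fibre is parallel to a circuit $z$ and projects onto a nondegenerate chord $L$ of $[0,1]^C$, where $C$ is the support of $z$. Conversely, every such chord, completed by zeros, is an edge of a fibre. By separability, the increment of $f_2$ along the edge in direction $z$ depends only on $L$. Call it $D_z(L)$.

Assume (a), and choose the sign of $z$ so that it is positive. By Lemma 3(ii), the first endpoint of $L$ is the projection of a point of $\Gamma_2$. That point is the unique minimizer in its fibre, so $D_z(L)>0$. This proves (b).

Assume (b). The function $D_z$ is continuous and nonzero on the connected family of nondegenerate chords, so its sign is constant. Each $\varphi_i$ is absolutely continuous. Normalize $\|z\|_2=1$ and parametrize the chords by the hyperplane orthogonal to $z_C$. Fubini's theorem gives

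$$\int D_z(L)\,dL=\int_{[0,1]^C}\sum_{i\in C}z_i\varphi_i'(q_i)\,dq=c^\top z .$$

This proves (c).

Assume (c). On each fibre $c^\top y$ has a unique minimizer $y^*$, since it is constant on no edge. Every other extreme point has a neighbour with smaller $c^\top y$, hence with smaller $f_2$. So $y^*$ is the only best extreme point for $f_2$. By concavity it is the only minimizer in the fibre. This proves (a) and the last assertion. □

Up to a constant, $c^\top y$ is the convex envelope of $f_2$ on $Q$. Under (A1), the first relaxation in the method of Falk and Soland [8] therefore already returns the optimal point.

## 4 Quasiconcave lower level problems

By Remark 1, a general quasiconcave follower cannot be replaced by a linear one. His optimal solutions can nevertheless be certified by a basis.

Let $\Gamma$ be a section for $M$. After deleting dependent rows, $M$ has full row rank $d$. A *cell* is a face of $Q$ contained in $\Gamma$ whose free coordinates index a basis of $M$.

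Every point of $\Gamma$ lies in a cell. Indeed, the other faces in $\Gamma$ have nowhere dense images, so the images of the cells cover $MQ$. Moreover, a basis $B$ has at most one cell. For $i\notin B$, the circuit supported in $B\cup\{i\}$ that moves $y_i$ away from its bound is feasible at the centre of the cell, so Lemma 3(i) determines that bound.

By a *selection* we mean the following task: given at most $N$ points of one fibre, one of which lies in $\Gamma$, identify that point.

**Lemma 4** *Suppose that $M$ is rational and has no zero column. Every basis $B$ has a cell. It can be computed in polynomial time with at most $N$ selections, among points whose size is polynomial in that of $M$.*

*Proof* Renumber the columns and change the row basis so that $B=\{1,\dots,d\}$ and $M^B$ is the identity. Let $h(i)$ be the position of the last nonzero entry of column $i$. Replacing $y_i$ by $1-y_i$ where necessary, we may assume that this entry is positive. Reading the rows from the last one upwards gives

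$$Q^r:=\{y\in Q: y_i=0\text{ if }h(i)>r\}=\{y\in Q:(My)_s=0\text{ for }s>r\}.$$

Thus $Q^r$ is a union of fibres. In particular $Q^0=\{0\}\subseteq\Gamma$.

The algorithm has stages $r=1,\dots,d$ and starts with $G=\{0\}$. During stage $r$ it holds a face $G\subseteq\Gamma\cap Q^r$ whose free coordinates are $1,\dots,r-1$ and on which $y_r=0$. Let $q$ be the centre of $G$, and put $J=\{i:h(i)=r,\ q_i=0\}$. Then $r\in J$. For $i\in J$, let $G_i$ be the face obtained from $G$ by freeing coordinate $i$, and put

$$y^i(\varepsilon)=q+\frac{\varepsilon}{m_{ri}}\Big(e_i-\sum_{s<r}m_{si}e_s\Big).$$

All these points have image $Mq+\varepsilon e_r$. A ratio test gives $\varepsilon_0>0$ of polynomial size such that $y^i(\varepsilon_0)\in\operatorname{ri}G_i$ for every $i\in J$.

We claim that $G_i\subseteq\Gamma$ for some $i\in J$. Let $y$ be the point of $\Gamma$ with image $Mq+\varepsilon e_r$. It lies in $Q^r$ and tends to $q$ as $\varepsilon\downarrow0$. For small $\varepsilon$, the smallest face $G'$ containing $y$ therefore satisfies $G\subseteq G'\subseteq\Gamma\cap Q^r$. Its free columns are independent and lie in the span of $e_1,\dots,e_r$. Since $y\notin G$, the face $G'$ has exactly one additional free coordinate $i$, and $h(i)=r$. Row $r$ gives $m_{ri}(y_i-q_i)=\varepsilon>0$, so $q_i=0$. Hence $G'=G_i$ with $i\in J$.

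One selection among the points $y^i(\varepsilon_0)$ now identifies this index. If $i=r$, the stage ends with $G=G_r$. Otherwise we replace $G$ by the facet $y_i=1$ of $G_i$, which removes $i$ from $J$, and repeat. No index is selected twice. After stage $d$, the face $G$ is the cell of $B$. □

**Theorem 3** *Consider problem (1) under (A1) and (A2), and suppose that $A$ has no zero column.*

*(i) If $k=2$, the cell of any basis is computed in deterministic polynomial time with at most $N^2$ comparisons of values of $f_2$. Within this bound one can decide whether a nondegenerate extreme point of the follower's feasible set is his global minimizer.*

*(ii) For any $k$, the response to a given $x\in AQ$ is computed by a nondeterministic algorithm in $N^{O(k)}$ times polynomial time. Every run either aborts or returns the response, and some run does not abort.*

*Proof* For $k=2$, a selection consists in taking the point with the smallest value of $f_2$. A nondegenerate extreme point with basis $B$ belongs to $\Gamma_2$ exactly when it lies in the cell of $B$. Lemma 4 gives (i).

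For (ii) we define, by downward induction on $j$, a procedure that finds the point of $\Gamma_j$ in a given fibre of $M_j$. For $j=k+1$ it solves a linear system. For $j\le k$ it guesses a basis of $M_j$ and computes its cell by Lemma 4. It returns the point of the cell in the given fibre, and aborts if there is none. Some guess succeeds, because the cells cover $\Gamma_j$.

To perform a selection, it calls the procedure for $j+1$ on the fibre of each candidate and discards the candidates outside $\Gamma_{j+1}$. By (A1), the required point is the remaining candidate with the smallest value of $f_j$.

Each call makes at most $N^2$ calls to the next level. The sizes of the candidates are bounded in terms of $M_j$ alone, so they do not grow during the recursion. □

Together with the hardness example of Corollary 1, this gives the following.

**Corollary 2** *For every fixed $k$, problem (D) is NP-complete on the instances of (1) that satisfy (A1) and (A2) and have no zero column.*

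*Remark 2* Some condition on the columns is needed for Lemma 4. If $k=2$ and $A=0$, then (A1) says only that $f_2$ has a unique minimizer on the cube.

## 5 Problems over other polyhedra

We first give each follower arbitrary private constraints. Uniqueness is then required only as the right-hand side of the shared equations varies.

**Theorem 4** *Replace the cube by a product of polytopes $Q=Q_2\times\dots\times Q_k$, where $Q_j\subseteq\mathbb R^{I_j}$. Assume (A1) and (A2), and let $f_j(y)=c^\top y$ for some $j\ge2$. Then every local minimizer of the problem of follower $j$ is global.*

The fixed point argument is modelled on Vlasov's proof that boundedly compact Chebyshev sets are suns; see [17].

*Proof* We may assume $j<k$. Let $A'$ consist of the columns of the later followers. Choose $p$ in the relative interior of $Q'=Q_2\times\dots\times Q_j$, and put $\Gamma'=\{v:(p,v)\in\Gamma_{j+1}\}$. This compact set meets each fibre of $A'$ exactly once. By Lemma 1, $Q'\times\Gamma'\subseteq\Gamma_{j+1}$. Equality holds because the left side meets every fibre of $M_{j+1}$.

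Fix the decisions of the earlier followers, and write the remaining variables as $(u,v)\in Q_j\times\Gamma'$. Let $(\bar u,\bar v)$ be a local minimizer and $0<\varepsilon<1$. Send $u\in Q_j$ to the first component of $\rho_j((1-\varepsilon)u+\varepsilon\bar u,\bar v)$. By Brouwer's theorem this continuous map has a fixed point. Hence there is $(u,v)\in\Gamma_j$ such that

$$z=(\varepsilon(u-\bar u),\,v-\bar v)\in\ker M_j .$$

Both $(u,v)-z$ and $(\bar u,\bar v)+z$ lie in $Q_j\times\Gamma'$. Since $A'(v-\bar v)=O(\varepsilon)$ and $A'$ has a continuous inverse on $A'\Gamma'$, we have $z\to0$ as $\varepsilon\to0$. For small $\varepsilon$, local optimality gives $c^\top z\ge0$. Then $(u,v)-z$ is at least as good as $(u,v)$, and (A1) forces $z=0$. Thus $(\bar u,\bar v)=(u,v)\in\Gamma_j$. □

Next we remove the upper bounds. Theorem 1 then fails: the second problem of Example 1 has the unique response $y_1=x$ for all $x\geq0$, while (2) gives $y_1=0$. Certificates survive, with quasi-polynomial length.

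We use the bound of Kalai and Kleitman [12] in the abstract form of [7]. Consider a graph whose nodes are $d$-subsets of an $N$-set. If any two nodes are joined by a path whose nodes all contain their intersection, then the diameter is at most $N^{2+\log_2d}$.

**Theorem 5** *Replace the cube by $Q=\mathbb R^N_+$. Assume (A1), (A2), and $\pi^\top A>0$ for some $\pi$. Then Theorem 3(ii) holds with $N^{O(k\log N)}$ in place of $N^{O(k)}$. If $k$ is fixed and $T$ is bounded, (D) is solvable in nondeterministic quasi-polynomial time.*

*Proof* The simplices $\{y\ge0:\pi^\top Ay\le t\}$ are unions of fibres. Applying Lemma 1 to them shows that $\Gamma_j$ is a union of faces of the orthant, mapped homeomorphically onto the pointed cone $K=M_j\mathbb R^N_+$. Let $d=\dim K$, and let $m_i$ be the columns of $M_j$. Call an index set *good* if the face that it supports lies in $\Gamma_j$. Good sets are independent, and the cones of the good bases cover $K$.

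Let $F$ be good, and let $K'$ be a face of $K$ of dimension $|F|+1$ containing its columns. Let $J\ne\emptyset$ index the columns in $K'$ that lie strictly on a given side of the span of $F$. Fix $l\in J$. For small $\varepsilon>0$, the vector $\sum_{i\in F}m_i+\varepsilon m_l$ has a positive representation on $F\cup\{i\}$ for each $i\in J$. Its preimage in $\Gamma_j$ uses only columns in $K'$ and, by continuity, uses all of $F$. So $F\cup\{i\}$ is good for exactly one $i\in J$. As in Lemma 4, a ratio test and one selection find it.

Starting from $F=\emptyset$ and following a complete flag of faces of $K$, guessed together with supporting hyperplanes, we reach a good basis. With $K'=K$, the same step leads from a good basis to any good basis sharing $d-1$ of its elements.

This graph satisfies the condition above. Given good bases $B$ and $B'$, put $p=\sum_{i\in B\cap B'}m_i$, and join generic points of their cones close to $p$. Every good cone met by the segment contains $p$, so its index set contains $B\cap B'$. The segment avoids the cones of dimension at most $d-2$, so consecutive bases along it are adjacent.

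We may therefore guess a path of length at most $N^{2+\log_2d}$ to a good basis whose cone contains the given right-hand side. The recursion of Theorem 3 completes the proof. □

## 6 Uniqueness for the leader's right-hand sides only

We return to the cube. Suppose that $R=R_1\times\mathbb R^N$, and consider the weaker hypothesis

**(A1′)** The condition in (A1) holds for the fibres on which $Ay\in R_1$.

Every response that can occur in the problem is still unique. This is also the hypothesis of [6] for the polyhedron obtained by moving $R$ into the lower level.

**Theorem 6** *Consider the instances of (1) that satisfy (A1′) and (A2) and have no zero column. With linear objective functions, (D) is $\Sigma^p_{k-1}$-hard for each $k\ge2$, and PSPACE-hard if $k$ is part of the input. With $k=2$ and a concave piecewise linear $f_2$, it is $\Sigma^p_2$-hard.*

As in [11], levels represent quantifiers. To keep responses unique at fractional points, we encode truth values with a common amplitude that may shrink to zero.

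*Proof* Put $r=k-1$. Take a quantified Boolean formula with $r$ alternating blocks of $n$ variables, the first existential, and with negations only on variables. Deciding its truth is $\Sigma_r^p$-complete, and PSPACE-complete for unbounded $r$ [15].

Player $j\le r$ chooses $u_j\in[-1,1]^n$, a positive entry meaning true. Evaluate the quantifier-free part with literals $\pm u_{ji}$, conjunction as minimum and disjunction as maximum, and call the result $\Phi(u)$. Define

$$t_j=\min_{l\le j,\ i\le n}|u_{li}|,\qquad p=\max\{-t_r,\min\{t_r,\Phi(u)\}\}.$$

If $t_r>0$, then $p=\pm t_r$ according to the truth value. Otherwise $p=0$. The leader maximizes $p$, and player $j$, $2\le j\le r$, maximizes

$$g_j=(-1)^{j+1}p+(n+2)t_j-\sum_i|u_{ji}|+\sum_i2^{-i-1}u_{ji}.$$

*The last player.* The quantities $p$, $t_j$ and $|u_{ji}|$ are computed, up to sign, by polynomially many steps $w_h=\max\{\ell_h,\ell_h'\}$. Here each of $\ell_h,\ell'_h$ is plus or minus an input or an earlier $w$. Thus $p$ and the $g_j$ become linear in $(u,w)$. Player $k$ minimizes $\sum_h3^{-h}w_h$ subject to

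$$w_h\ge\ell_h,\qquad w_h\ge\ell_h',\qquad -1\le w_h\le1 .$$

The exact evaluation $w^*$ is feasible. For any feasible $w$, put $\delta_h=\min\{w_h-\ell_h,w_h-\ell_h'\}\ge0$. Induction on $h$ gives

$$|w_h-w_h^*-\delta_h|\le\sum_{l<h}\delta_l. \tag{3}$$

Hence $\sum_h3^{-h}(w_h-w_h^*)\ge\frac12\sum_h3^{-h}\delta_h$, and $w^*$ is the unique response.

*The other followers.* When $t_j>0$, let $v_j\in\{-1,1\}$ be the truth value of the formula with its first $j$ blocks fixed by the signs of $u_1,\dots,u_j$. We claim that, for arbitrary $u_1,\dots,u_j$, the later responses are unique and give $p=t_jv_j$, read as $0$ if $t_j=0$. This holds for $j=r$. Assume it for some $j\ge2$.

If player $j$ makes $t_j=0$, he obtains $g_j\le0$, with equality only at $u_j=0$. This settles the case $t_{j-1}=0$. If he makes $t_j=s>0$ with sign vector $a$, then

$$g_j\le s\big(2+(-1)^{j+1}v_j+\tau(a)\big),\qquad \tau(a)=\sum_i2^{-i-1}a_i,$$

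with equality only at $u_j=sa$. The function $\tau$ is injective and $|\tau|<1/2$. So the factor multiplying $s$ is positive and has a unique maximizer $a^*$, which also maximizes $(-1)^{j+1}v_j$. For $t_{j-1}>0$ the unique response is therefore $u_j=t_{j-1}a^*$, and $p=t_{j-1}v_{j-1}$. This proves the claim.

Consequently the leader can reach $p=1$ exactly when the formula is true.

*The form (1).* Give player $k$ slack variables in $[0,2]$ and a copy of $u_1$, and rescale all variables to $[0,1]$. The set $R_1$ lets the leader choose the right-hand sides of the copying equations and fixes all the others. No column is zero, and (A1′) holds.

For the last assertion take $r=2$ and merge players 2 and 3 into one follower who minimizes the concave function $-g_2+\kappa\sum_h\delta_h$. Choose $\kappa$ larger than the sum of the absolute values of the coefficients of $w$ in $g_2$. By (3), $\|w-w^*\|_\infty\le\sum_h\delta_h$, so $w^*$ is the unique best choice for each $u$. The responses are therefore unchanged. □

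## 7 Conclusions

For equations in bounded variables and continuous quasiconcave objectives, uniqueness for every right-hand side implies much more than the existence of an optimal extreme point. Linear followers need not anticipate later players, and a single separable concave follower is equivalent to a linear one. In the absence of zero columns, the responses of a fixed number of quasiconcave followers have polynomial certificates. Uniqueness for the leader's right-hand sides alone leaves the full hardness of multilevel programming in place.

Two questions remain open. Theorem 3 tests a given basis, and we do not know whether an optimal basis can be found in polynomial time for an arbitrary quasiconcave follower. We also do not know whether Corollary 2 holds when the number of levels is part of the input.
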